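# A SHORT PROOF OF THE SB-ROBUSTNESS OF MEDIAN-TYPE DIRECTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of He and Simpson: on a sphere of any dimension, a direction estimator is SB-robust at the von Mises distributions if its loss increases with distance, is asymptotically linear at zero, and either is a metric or has a bounded derivative. The proof integrates one pointwise inequality and treats all concentrations together. It needs no expansion of the criterion, limit law or special function. For the same estimators it also gives a lower bound on the whole breakdown function, uniform in the concentration. The argument extends to Lenth's scale-adjusted M-estimators under an extra condition on the loss near zero, which cannot simply be dropped.

*AMS subject classifications.* Primary 62F35; secondary 62H11.

*Key words and phrases.* Breakdown slope, reflection, SB-robustness, spherical median, von Mises distribution.

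## 1. Introduction.

Robust alternatives to the directional mean include the M-estimators of Lenth (1981), the spherical median of Fisher (1985) and the normalized spatial median of Ducharme and Milasevic (1987). Ko and Guttorp (1988) proposed judging such estimates by their influence relative to the dispersion of the data, which led to the notion of standardized bias (SB) robustness. Ko and Chang (1993) developed this influence function approach for M-estimators. He and Simpson (1992) introduced a more demanding version, in which the slope of the breakdown function, measured in Kullback–Leibler units, must stay away from zero over all concentrations $\kappa$. Their main result, Theorem 6.2, establishes this property in every dimension for a class containing the spherical median and the $L_1$-estimator. Our purpose is to prove that theorem more simply.

The original proof is the only one we know. It expands the expected loss to second order (their Lemma 7.1) and reduces the quadratic term by a tangent-normal decomposition (their Lemma 7.2). As $\kappa\to\infty$, the result is a difference of two terms of the same order, whose sign is found from a chi-squared limit and a gamma function calculation. A separate argument handles $\kappa\to0$. Intermediate concentrations and distant directions are left implicit.

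We avoid the cancellation by writing the excess loss as the integral of a nonnegative product. One factor is bounded below by truncating the loss, and the other by $e^u-1\ge u$. What remains is the mean vector of a rotationally symmetric function, which lies on its axis. This gives a bound for every direction and every $\kappa$ at once.

Two ingredients are borrowed. The passage from contamination to excess loss is the first step of He and Simpson's proof; compare Pandolfo, Paindaveine and Porzio (2018), Theorem 9. The product comes from the reflection that exchanges two directions, a device familiar from rearrangement theory [Baernstein and Taylor (1976)]. He and Simpson use this symmetry in their (7.4) to prepare their expansion. McCormack and Hoff (2023) and Aveni, Bladt and Mukherjee (2024), Theorem 6.2, use it to identify the minimizer of the expected loss. Our addition is the truncation step, which turns positivity into a bound of the required order.

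Section 2 fixes the definitions and Section 3 states the theorem. Section 4 gives two further consequences of the argument, neither of which is needed for the theorem. The proofs are collected in Section 5 and use no result from the papers cited.

## 2. Generalities: The model and the breakdown slope.

Let $S_p$ be the unit sphere in $R^p$, $p\ge2$, and let $\sigma$ be its uniform probability measure. Since $\|x-\mu\|^2=2-2x'\mu$, the von Mises density with direction $\mu\in S_p$ and concentration $\kappa>0$, relative to $\sigma$, is

$$f_\mu(x)=Z^{-1}e^{-\kappa\|x-\mu\|^2/2},$$

where $Z=Z(\kappa)$ is the normalizing constant. We write $\nu$ for the true direction and $F$ for the distribution with density $f_\nu$. Note that $f_\nu(x)/f_\mu(x)=e^{\kappa x'(\nu-\mu)}$.

For any bounded measurable $h$, symmetry about the axis $\mu$ gives

$$\int x\,h(\|x-\mu\|)\,d\sigma(x)=m\mu,\qquad\text{where } m=\int x'\nu\;h(\|x-\nu\|)\,d\sigma(x).\tag{2.1}$$

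In particular $E_FX=A\nu$ with $A=A(\kappa)=E_FX'\nu$, and the Kullback–Leibler discrepancy is

$$d_{\rm KL}(\nu,\mu)=\{2E_F\log(f_\nu/f_\mu)\}^{1/2}=\sqrt{\kappa A}\,\|\mu-\nu\|.$$

Following He and Simpson (1992), define the breakdown function of a functional $T$, for $0<\delta<2\sqrt{\kappa A}$, by

$$\varepsilon^*_{\rm KL}(\delta)=\inf\{\varepsilon: d_{\rm KL}(\nu,T((1-\varepsilon)F+\varepsilon G))\ge\delta\text{ for some distribution }G\}.$$

The lower breakdown slope is $\beta^-_{\rm KL}=\liminf_{\delta\downarrow0}\varepsilon^*_{\rm KL}(\delta)/\delta$, and $T$ is *SB-robust* if

$$\inf_{0<\kappa<\infty}\beta^-_{\rm KL}>0.$$

The natural length scale of the model is

$$s=\min(1,\kappa^{-1/2}).$$

Let $V(r)=\sigma\{x:\|x-\nu\|\le r\}$ be the measure of a cap. For $0<r\le2$ it lies between two positive multiples of $r^{p-1}$, with constants depending only on $p$. We need two rough bounds.

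**LEMMA 2.1.** *For all $\kappa>0$, we have $0<\sqrt{\kappa A}\le\kappa s$ and $Z\le Cs^{p-1}$, where $C$ depends only on $p$.*

## 3. SB-robustness of median-type estimators.

Given a loss $\eta$ on $[0,2]$, put $\ell_\mu(x)=\eta(\|x-\mu\|)$. Let $T(H)$ be any minimizer of $E_H\ell_\mu(X)$ over $\mu\in S_p$, with ties resolved arbitrarily. The endpoint values $\eta(0)$ and $\eta(2)$ are understood to be the one-sided limits.

**THEOREM 3.1** [He and Simpson (1992), Theorem 6.2]. *The estimator $T$ is SB-robust at the von Mises distributions on $S_p$ under the following conditions:*

(B1) *$\eta$ is nondecreasing on $(0,2)$.*

(B2) *$|\eta(\|x-y\|)-\eta(\|x-z\|)|\le\eta(\|y-z\|)$ for all $x,y,z\in S_p$, or*

(B2′) *$\eta$ has a bounded derivative on $(0,2)$.*

(B3) *$\eta(r)/r\to b$ as $r\downarrow0$, for some $b\in(0,\infty)$.*

The $L_1$-estimator has $\eta(r)=r$, and the spherical median has $\eta(r)=2\arcsin(r/2)$. We deduce the theorem from a statement about a single value of $\kappa$.

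**PROPOSITION 3.1.** *Fix $\kappa>0$ and $a\in(0,1]$. Suppose that $\eta$ is nondecreasing and*

$$\eta(0)=0,\qquad \eta(s)\ge as,\qquad |\ell_y(x)-\ell_z(x)|\le\|y-z\|\quad\text{for all }x,y,z\in S_p.\tag{3.1}$$

*Then $\beta^-_{\rm KL}\ge c$, where $c>0$ depends only on $p$ and $a$.*

## 4. Uniform bounds and scale-adjusted estimators.

The definition of SB-robustness lets $\delta$ tend to zero before $\kappa$ varies. It therefore says nothing about a fixed amount of contamination. The next result does.

**THEOREM 4.1.** *Under the conditions of Theorem 3.1 there is $c>0$, depending only on $p$ and $\eta$, such that*

$$\varepsilon^*_{\rm KL}(\delta)\ge c\min(\delta,1)\qquad\text{for all }\kappa>0\text{ and }0<\delta<2\sqrt{\kappa A}.$$

Proposition 3.1 also allows the loss to depend on $\kappa$. A Lenth M-estimator, with $\kappa$ known, minimizes $E_H\rho(\kappa^{1/2}\|X-\mu\|)$.

**THEOREM 4.2.** *Let $\rho$ be continuous and nondecreasing on $[0,\infty)$ with $\rho(0)=0$. Suppose that on $(0,\infty)$ it is positive and has a bounded derivative $\psi$. Then the Lenth M-estimator satisfies $\inf_{\kappa\ge\kappa_0}\beta^-_{\rm KL}>0$ for each $\kappa_0>0$. It is SB-robust if, in addition,*

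$$\liminf_{u\downarrow0}\frac{\rho(u)}{u\Psi(u)}>0,\qquad\text{where }\Psi(u)=\sup_{0<v<2u}\psi(v).\tag{4.1}$$

Condition (4.1) holds whenever $\psi(v)/v^\alpha$ has a finite positive limit at zero for some $\alpha\ge0$, as it does for Huber's loss. Theorem 6.1 of He and Simpson (1992) asserts SB-robustness without such a condition. The following example shows that some restriction is needed as $\kappa\to0$.

**EXAMPLE 4.1.** The loss $\rho(u)=e^{-1/u}$ is strictly increasing and has a bounded derivative. On the circle, its Lenth M-estimator has $\beta^-_{\rm KL}\to0$ as $\kappa\to0$.

## 5. Proofs.

The letters $c$ and $C$ denote positive constants that depend only on $p$ and $a$ and may change from one occurrence to the next.

**PROOF OF LEMMA 2.1.** We have $A\le1$, $A(0)=0$ and $dA/d\kappa=\operatorname{Var}_F(X'\nu)\in(0,1]$. Hence $0<A\le\min(1,\kappa)=\kappa s^2$, which is the first claim. For the second, $Z\le1$, and by Fubini's theorem

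$$Z=\int_0^\infty V(u/\sqrt\kappa)\,u e^{-u^2/2}\,du\le C\kappa^{-(p-1)/2}.\qquad\square$$

**PROOF OF PROPOSITION 3.1.** Suppose that $T((1-\varepsilon)F+\varepsilon G)=\mu\ne\nu$. Put $d=\|\mu-\nu\|$ and $\Delta=E_F(\ell_\mu-\ell_\nu)$. Minimality and (3.1) give $(1-\varepsilon)\Delta\le\varepsilon E_G(\ell_\nu-\ell_\mu)\le\varepsilon d$. Since also $\Delta\le d$,

$$\varepsilon\ge\Delta/(2d).\tag{5.1}$$

The reflection exchanging $\mu$ and $\nu$ preserves $\sigma$, so $\Delta=\int(\ell_\nu-\ell_\mu)f_\mu\,d\sigma$ as well. Adding the two expressions for $\Delta$,

$$2\Delta=\int(\ell_\mu-\ell_\nu)(f_\nu-f_\mu)\,d\sigma.\tag{5.2}$$

Now truncate the loss by setting $g_y=\max(as-\ell_y,0)$ for $y\in S_p$. This function vanishes where $\|x-y\|\ge s$. With $w=Z^{-1}e^{-1-\kappa d^2}$, we claim that at every $x\in S_p$,

$$(\ell_\mu-\ell_\nu)(f_\nu-f_\mu)\ \ge\ \kappa w\,(g_\nu-g_\mu)\,x'(\nu-\mu).\tag{5.3}$$

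Both sides are symmetric in $\mu$ and $\nu$, so we may assume that $\|x-\nu\|\le\|x-\mu\|$. Then

$$\ell_\mu-\ell_\nu\ge g_\nu-g_\mu\ge0,\qquad f_\nu-f_\mu=f_\mu\{e^{\kappa x'(\nu-\mu)}-1\}\ge\kappa f_\mu\,x'(\nu-\mu)\ge0.$$

If $\|x-\nu\|\ge s$, the right side of (5.3) is zero. Otherwise $\kappa\|x-\mu\|^2/2\le\kappa(s+d)^2/2\le1+\kappa d^2$, so $f_\mu(x)\ge w$. In either case (5.3) follows.

By (2.1), $\int x(g_\nu-g_\mu)\,d\sigma=m(\nu-\mu)$ with $m=\int x'\nu\,g_\nu\,d\sigma$. Integrating (5.3) therefore gives

$$2\Delta\ge\kappa w\,m\,d^2.\tag{5.4}$$

Wherever $g_\nu>0$ we have $x'\nu\ge1/2$, because $s\le1$. Also $\ell_\nu(x)\le\|x-\nu\|$ by (3.1), so $g_\nu\ge as/2$ on the cap of radius $as/2$ about $\nu$. Thus $m\ge(as/4)V(as/2)\ge cs^p$. Combining this with (5.1), (5.4) and Lemma 2.1,

$$\varepsilon\ \ge\ c\,\kappa s\,d\,e^{-\kappa d^2}\ \ge\ c\,t\,e^{-t^2/A},\qquad\text{where } t=d_{\rm KL}(\nu,\mu).\tag{5.5}$$

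The function $te^{-t^2/A}$ is positive and unimodal for $t>0$ and vanishes at zero. For small $\delta$, its minimum over $[\delta,2\sqrt{\kappa A}]$ is therefore at $\delta$. Hence $\varepsilon^*_{\rm KL}(\delta)\ge c\delta e^{-\delta^2/A}$ for small $\delta$, and $\beta^-_{\rm KL}\ge c$. $\square$

**PROOF OF THEOREM 3.1.** By (B1) and (B3), $\eta(0)=0$ and $\eta(r)/r$ is bounded away from zero and infinity on $(0,2]$. So either (B2) or, by the mean value theorem, (B2′) gives $|\ell_y-\ell_z|\le L\|y-z\|$ for some constant $L$. Divide $\eta$ by $L$, which does not change $T$. Then $\eta(r)\ge ar$ on $[0,2]$ for some $a\in(0,1]$, and Proposition 3.1 applies with this same $a$ for every $\kappa$. $\square$

The remaining proofs concern Section 4 only.

**PROOF OF THEOREM 4.1.** Normalize $\eta$ as above and keep the notation of (5.1)–(5.5). If $d\le2s$, then $t^2/A=\kappa d^2\le4$, and (5.5) gives $\varepsilon\ge ct$.

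If $d>2s$, then $s<1$, so $\kappa s^2=1$. On the cap $\|x-\nu\|\le as/4$ we have $\|x-\mu\|\ge d-s/4\ge s$, and hence

$$\ell_\mu-\ell_\nu\ge a(d-s/4)-as/4\ge ad/2,\qquad f_\nu-f_\mu\ge(e^{-1/32}-e^{-1/2})/Z.$$

The integrand in (5.2) is nonnegative everywhere, so $\Delta\ge cd\,V(as/4)/Z\ge cd$. By (5.1), $\varepsilon\ge c$. In both cases $\varepsilon\ge c\min(t,1)$. $\square$

**PROOF OF THEOREM 4.2.** Put $u=\sqrt\kappa$. The estimator corresponds to the loss $\eta(r)=\rho(ur)/\{u\Psi(u)\}$, which is nondecreasing and 1-Lipschitz on $[0,2]$, with $\eta(0)=0$. Moreover,

$$\frac{\eta(s)}s=\frac{\rho(v)}{v\Psi(u)},\qquad v=\min(u,1).$$

For $u\ge u_0>0$ this ratio is at least $\rho(\min(u_0,1))/\sup\psi$. Under (4.1) it is also bounded away from zero for small $u$. Both assertions now follow from Proposition 3.1. $\square$

**PROOF FOR EXAMPLE 4.1.** Use angles, with true direction $0$, and let $\Theta$ have distribution $F$. After division by $\rho(2\sqrt\kappa)$, the loss at angle $\theta$ is the smooth, even, $2\pi$-periodic function

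$$h(\theta)=\exp\left\{-\frac{|\sin(\theta/2)|^{-1}-1}{2\sqrt\kappa}\right\},\qquad h(0)=0.$$

It increases from $0$ to $1$ on $[0,\pi]$. As $\kappa\to0$ it tends to zero at each point of $[0,\pi)$, so $K=\max|h'|\to\infty$.

By (5.2), $M(\alpha)=Eh(\Theta-\alpha)$ has its unique minimum on the circle at $0$. Integration by parts and the bound $f_\nu\le e^{2\kappa}$ give

$$0<M''(0)=\kappa E\{h'(\Theta)\sin\Theta\}\le\kappa e^{2\kappa}.$$

Fix $\kappa$ and place contaminating mass $\varepsilon$ at a point $\theta$ where $|h'(\theta)|=K$. The contaminated criterion converges uniformly to $M$ as $\varepsilon\downarrow0$, so any minimizer $\alpha_\varepsilon$ tends to $0$. It satisfies $(1-\varepsilon)M'(\alpha_\varepsilon)=\varepsilon h'(\theta-\alpha_\varepsilon)$, whence $|\alpha_\varepsilon|/\varepsilon\to K/M''(0)$. Consequently

$$\beta^-_{\rm KL}\le\frac{\kappa e^{2\kappa}}{K\sqrt{\kappa A}}.$$

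On the circle $A/\kappa\to1/2$ as $\kappa\to0$, so the right side tends to zero. $\square$
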